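\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[subsection]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\kk}{\mathbf{k}}

\title{Greedy production schemes for three or more types of agent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A production scheme is greedy if it halts only when some object reaches its
quota of time with a type of agent. Higgins asked whether such schemes are
effective for $n$ agents of $m\geq3$ types. Fix $m$, and let each type contain
at least a fixed proportion of the agents. We show that the number of halts
of the best greedy scheme has order $n^{1/(m-1)}$ in the worst case, whereas
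$O(\ln n)$ halts suffice without the greedy restriction. For randomly chosen
type sizes the best greedy scheme has order $\ln n$ halts, with probability
as near to $1$ as we please.
\end{abstract}

\section{Introduction and context of the problem}

In \cite{H} Higgins considered the manufacture of $n$ identical objects by $n$
agents of $m$ types, where each type works at its own speed and there are
$k_i$ agents of type $i$. The order is filled in the least possible time if
every object spends its \emph{quota}, a proportion $k_i/n$ of the production
run, with agents of type $i$. To arrange this, production must be halted so
that objects can change hands, and one would like to have few halts.

For $m=2$ Higgins gave a \emph{Euclidean scheme}, whose number of halts is the
sum of the partial quotients of $k_2/k_1$. This has order $\ln n$ for
consecutive Fibonacci numbers and order $n$ for consecutive integers. The
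scheme is \emph{greedy}: it halts only when a quota forces it to. He showed
that it is essentially the only greedy scheme for two types, and closed by
asking whether the greedy principle is effective when $m\geq3$.

With three or more types there are real choices to be made at each halt, so
we study the least number $g(\kk)$ of halts among all greedy schemes for the
list $\kk=(k_1,\dots,k_m)$. For fixed $m\geq3$ our answer has three parts.
\begin{itemize}
\item Every greedy scheme for $(k,\dots,k,k+1)$ has at least a constant
multiple of $n^{1/(m-1)}$ halts (Theorem \ref{lower}), although there is a
non-greedy scheme with $O(\ln n)$ halts (Corollary \ref{free}).
\item The exponent is sharp. If every $k_i\geq\lambda n$, with $\lambda>0$
fixed, then $g(\kk)=O(n^{1/(m-1)})$ (Theorem \ref{upper}).
\item For a random list with sum $n$, the order of $g(\kk)$ is $\ln n$ outside
a set of arbitrarily small probability (Theorem \ref{generic}). No coprime
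list does better than this order (Theorem \ref{lame}).
\end{itemize}

Greedy schemes are the analogue for this problem of Birkhoff's algorithm,
which decomposes a doubly stochastic matrix into permutation matrices by
reducing an entry to zero at every step \cite{B}. Finding a shortest
decomposition is NP-hard \cite{DU}, and Dufoss\'e, Kaya, Panagiotas and U\c{c}ar
\cite{DKPU} exhibited matrices for which no run of Birkhoff's algorithm is
shortest. That is the closest precedent we know of for our lower bound. Here
the matrix has identical rows, and the best greedy decomposition can be
exponentially longer than the shortest one.

Section 2 sets out the problem and proves the lower bounds. Section 3
supplies the parts from which short greedy schemes are built, and Section 4
assembles them.

\section{The general problem}

\subsection{Definition and principal features of a greedy scheme}

Throughout, $m\geq3$ is fixed, $\kk$ is a list of $m$ positive integers, and
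$n$ is its sum. The list is \emph{coprime} if $\gcd(k_1,\dots,k_m)=1$. We use
the atomic time unit of \cite{H}, in which an optimal scheme lasts for $n$
units and the type $i$ quota is $k_i$ units. Schemes that meet all quotas are
called \emph{uniform}. They are optimal whatever the speeds
\cite[Proposition 2.1.5]{H}, so the speeds play no further part. We record
the outstanding quotas in a matrix with a row for each object and a column
for each type.

\begin{definition}
(a) A \emph{state of time $T$} is an $n\times m$ matrix of non-negative
integers in which each row has sum $T$ and column $i$ has sum $Tk_i$. An
\emph{assignment} is a state of time $1$. The initial state $Q_0$, of time
$n$, has every row equal to $\kk$.

(b) A \emph{uniform scheme} is an expression $Q_0=d_1P_1+\dots+d_NP_N$, with
assignments $P_t$ and \emph{lengths} $d_t>0$. It has $N$ \emph{steps} and
$N-1$ \emph{halts}. We put $Q_t=Q_{t-1}-d_tP_t$.

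(c) Step $t$ \emph{uses} the entries at which $P_t$ is $1$, and \emph{closes}
those of them that are zero in $Q_t$. It is \emph{greedy} if it closes some
entry, that is, if $d_t$ is the least entry of $Q_{t-1}$ that it uses. A scheme
is \emph{greedy} if all its steps are, and $g(\kk)$ is the least number of
halts of a greedy scheme.
\end{definition}

\begin{example}
Figure 1 shows a greedy scheme for $(2,2,3)$ by listing the type that works
each object. The length of a step depends on our choices. Had $O_5$ stayed with
type 3 after the first halt, the second step would have had length $1$.
\end{example}

\begin{center}
\begin{tabular}{|c||c|c|c|c|c|c|c|}
\hline
length&$O_1$&$O_2$&$O_3$&$O_4$&$O_5$&$O_6$&$O_7$\\ \hline\hline
2&1&1&2&2&3&3&3\\ \hline
2&2&3&3&3&1&1&2\\ \hline
1&3&3&3&1&2&2&1\\ \hline
1&3&2&1&3&3&2&1\\ \hline
1&3&2&1&1&2&3&3\\ \hline
\end{tabular}

\medskip
Figure 1: a greedy scheme with four halts.
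\end{center}

\begin{proposition}\label{basic}
(a) A state of time $c$ is a sum of $c$ assignments. Any $c$ entries of one
column that are all equal to $1$ may be placed in different assignments.

(b) From a state of time $T$ whose entries are multiples of $L$, greedy steps
can always be continued until the state is zero, and this takes at most
$T/L$ steps. In particular $g(\kk)<n$.

(c) For every positive integer $e$ we have $g(e\kk)\leq g(\kk)$.
\end{proposition}

\begin{proof}
(a) Regard the state as a bipartite multigraph between rows and columns.
Split the vertex of column $i$ into $k_i$ vertices of degree $c$, giving the
$c$ specified edges to the same vertex. By K\"onig's theorem, a $c$-regular
bipartite multigraph is the union of $c$ perfect matchings.

(b) By (a) there is an assignment using only positive entries. The resulting
greedy length is a positive multiple of $L$, so divisibility is preserved.

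(c) As in \cite[Remark 2.4.1]{H}, replace each object by $e$ copies. Then
multiply all lengths by $e$.
\end{proof}

\subsection{Halts that no greedy scheme can avoid}

\begin{theorem}\label{lower}
For the list $\kk=(k,\dots,k,k+1)$, with $n=mk+1$,
\[
g(\kk)\geq(m-1)\left(\Big(\frac{k+1}{2}\Big)^{1/(m-1)}-1\right).
\]
\end{theorem}

\begin{proof}
We may take $k\geq2$. Call a step of a greedy scheme \emph{long} if its length
exceeds $(k+1)/2$, and \emph{short} otherwise. The first step has length $k$
and so is long. No entry is used in two long steps. Each step uses $k+1$
entries of column $m$, and $m(k+1)>n$, so there are at most $m-1$ long steps.
No step is longer than $k$, and hence the short steps have total length at
least $k+1$.

Let $S$ be the total length of the short steps taken so far, and follow the
scheme until the first moment at which $S\geq(k-1)/2$. Call an entry
\emph{fresh} if no long step has yet used it. Before that moment, every fresh
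entry is at least $k-S>(k+1)/2$. A long step uses only fresh entries, so its
length is at least $k-S$, and each entry that it uses is left at most $1+S$.
A short step cannot close a fresh entry. Its length is therefore at most the
value that $1+S$ had at the latest long step.

In this part of the scheme, let $s_j$ be the number of short steps that
directly follow the $j$th long step, with $s_j=0$ if there is no such long
step. These short steps multiply $1+S$ by at most $1+s_j$, whence
\[
(1+s_1)\cdots(1+s_{m-1})\geq\frac{k+1}{2}.
\]
There are at least $s_1+\dots+s_{m-1}$ halts, and the result follows from the
inequality of arithmetic and geometric means.
\end{proof}

The next bound combines Cramer's rule with the Fibonacci estimate familiar
from Lam\'e's theorem. Let $f_t$ be the Fibonacci numbers, with $f_0=0$ and
$f_1=1$, and let $\phi$ be the golden ratio.

\begin{theorem}\label{lame}
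If $\kk$ has greatest common divisor $e$, then
\[
g(\kk)\geq\frac{1}{m-1}\log_\phi\Big(\frac{n}{e\,m!}\Big)-1.
\]
\end{theorem}

\begin{proof}
Take a greedy scheme with $N$ steps. Step $t$ closes an entry, which lies in
column $i_t$, say, and was previously used by a set $S_t$ of steps. Define
integer linear forms in $y=(y_1,\dots,y_m)$ by
\begin{equation}\label{forms}
D_t(y)=y_{i_t}-\sum_{t'\in S_t}D_{t'}(y),
\end{equation}
so that $d_t=D_t(\kk)$. For each entry $(o,i)$ put
$G_{oi}(y)=y_i-\sum_tP_t(o,i)D_t(y)$. All these forms vanish at $\kk$.
Conversely, if they all vanish at $y$, summing over $o$ gives
$ny_i=k_i\sum_tD_t(y)$, so $y$ is proportional to $\kk$. Hence some $m-1$ of
the $G_{oi}$ are independent, and their signed maximal minors form a non-zero
integer multiple of $\kk/e$.

Fix $j$, and consider the coefficients of $y_j$ in $D_1,\dots,D_t$. Let $V_t$
be the sum of the positive ones, and let $U_t$ be $1$ minus the sum of the
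negative ones. In any form $y_i-\sum_{t'\in S}D_{t'}$ with
$S\subseteq\{1,\dots,t\}$, the coefficient of $y_j$ lies in $[-V_t,U_t]$. So
the next step leaves one of $U_t,V_t$ unchanged and adds at most that number
to the other. Since $(U_0,V_0)=(1,0)$, induction shows that the larger of
$U_t,V_t$ is at most $f_{t+1}$ and the smaller at most $f_t$. The coefficients
of the $G_{oi}$ are thus at most $f_{N+1}\leq\phi^N$ in absolute value.
Summing the bounds on the $m$ minors gives $n/e\leq m!\,\phi^{N(m-1)}$.
\end{proof}

\section{Construction of greedy schemes}

From now on we number the types so that $k_1\leq\dots\leq k_m$. A single
object reaching a quota is enough to make a step greedy. We shall therefore
set aside a few objects as clocks, arranged to reach a quota just when we
wish to halt.

\subsection{Blocks of short steps}

\begin{definition}
(a) A non-negative real $n\times m$ matrix with row sums $1$ and column sums
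$k_i$ is \emph{$\varepsilon$-flexible} if, for each $i<m$, at least
$\varepsilon n$ rows have entries at least $\varepsilon$ in both column $i$
and column $m$.

(b) A \emph{plan} is a finite sequence of \emph{blocks}. Block $b$ is a triple
$(w_b,r_b,c_b)$ of positive integers, called its \emph{length},
\emph{allowance} and \emph{count}, and stands for $c_b$ steps of length $w_b$.
The \emph{duration} of the plan is $\tau=\sum c_bw_b$. A number is
\emph{representable} if it equals $\sum a_bw_b$ for some integer
\emph{digits} $0\leq a_b\leq r_b$.
\end{definition}

\begin{lemma}\label{round}
For $0<\varepsilon<\frac12$ there is an integer $K=K(m,\varepsilon)$ with the
following property. Let $n\geq K$, let $Q$ be a state of time $T$, and let a
plan and a positive integer $L$ be given. Suppose that:
\begin{itemize}
\item[(i)] every integer in $[0,L)$ is representable, $c_b\geq Kr_b$ for all
$b$, and $\tau\equiv T\pmod L$;
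\item[(ii)] $(1+\varepsilon)\tau M\leq Q$ entrywise for some
$\varepsilon$-flexible matrix $M$;
\item[(iii)] at most $n/K$ entries of $Q$, in distinct rows, are
\emph{marked}, and each is given as $\sum z_bw_b$ or as $L+\sum z_bw_b$, with
its own integers $0\leq z_b\leq c_b-Kr_b$.
\end{itemize}
Then there are states $F_b$ of time $c_b$, taking the given values $z_b$ at
the marked entries, such that all entries of $Q-\sum w_bF_b$ are non-negative
multiples of $L$.
\end{lemma}

\begin{proof}
Call the entries of $Q-\sum w_bF_b$ the \emph{leftovers}. We first meet every
requirement except the column sums.

In an unmarked row $o$, choose $j$ with $M_{oj}\geq1/m$. For $i\neq j$ put
$F_b(o,i)=\lfloor c_bM_{oi}\rfloor+a_b$, where the digits $a_b$ represent the
least non-negative residue modulo $L$ of the non-negative integer
$Q_{oi}-\sum w_b\lfloor c_bM_{oi}\rfloor$. The leftover at $(o,i)$ is then a
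non-negative multiple of $L$. Choose $F_b(o,j)$ to make the row sum $c_b$.
Throughout the row,
\begin{equation}\label{near}
|F_b(o,i)-c_bM_{oi}|\leq mr_b\leq mc_b/K.
\end{equation}
If $K\geq2m^2/\varepsilon$, this gives
$0\leq F_b(o,j)\leq(1+\varepsilon/2)c_bM_{oj}$. So the leftover at $(o,j)$ is
non-negative, and it is a multiple of $L$ because $T-\tau$ is. We have used
(ii) here only with $1+\varepsilon/2$ in place of $1+\varepsilon$.

In a row with a marked entry of value $e$, assign the given $z_b$ to that
entry. Treat the other $m-1$ entries as above, using the counts
$c_b'=c_b-z_b\geq Kr_b$, the duration $\tau'=\sum c_b'w_b$, the time $T'=T-e$
and the proportions $Q_{oi}/T'$. This is allowed, for $T'-\tau'$ equals
$T-\tau$ or $T-\tau-L$, while $T-\tau\geq\varepsilon\tau$ and
$L\leq1+\sum r_bw_b\leq2\tau/K\leq\varepsilon\tau/2$. Thus $T'-\tau'$ is a
multiple of $L$ and is at least $\varepsilon\tau'/2$.

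Now fix $i<m$ and let $\Delta_b=c_bk_i-\sum_oF_b(o,i)$. By (\ref{near}) and
(iii), and by summing the leftovers in column $i$,
\[
|\Delta_b|\leq(m+1)nc_b/K,\qquad\sum_bw_b\Delta_b\equiv0\pmod L.
\]
Choose $\nu=\lfloor\varepsilon n/(2m)\rfloor$ unmarked rows with
$M_{oi},M_{om}\geq\varepsilon$. For large $K$ we have
$\nu\geq\varepsilon n/(4m)$, and the sets chosen for different $i$ may be taken
disjoint. For $0\leq j\leq\nu$ put
$\Delta_b^j=\lfloor j\Delta_b/\nu\rfloor+a_b^j$, with digits chosen to make
$\sum_bw_b\Delta_b^j$ a multiple of $L$. We take the digits to be zero when
$j=0$ or $j=\nu$. In the $j$th chosen row of $F_b$, add
$\Delta_b^j-\Delta_b^{j-1}$ in column $i$ and subtract it in column $m$.

This corrects the sum of column $i$, and preserves the row sums and the
divisibility of the leftovers. Each change is at most
$|\Delta_b|/\nu+2r_b$ in absolute value. For large $K$, an altered entry is
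therefore within $\varepsilon^2c_b$ of the corresponding entry of $c_bM$. The
latter is at least $\varepsilon c_b$, so the altered entry is non-negative,
and by (ii) so is its leftover. Once the columns $i<m$ are correct, column
$m$ is correct too.
\end{proof}

When every integer in $[0,L)$ is representable, the congruence in (i) can be
secured by raising each count by at most its allowance. We call this
\emph{adjusting} the plan. Without the greedy restriction we may now simply
use powers of $2$. Scaling of this kind is a standard device in matrix
decomposition; see for example \cite{RV}.

\begin{corollary}\label{free}
If all $k_i\geq\lambda n$, with $\lambda>0$ fixed, there is a uniform scheme
with $O(\ln n)$ halts.
\end{corollary}

\begin{proof}
The matrix $Q_0/n$ is $\lambda$-flexible. For $n\geq8K$ choose a power $L$ of
$2$ with $n/(8K)<L\leq n/(4K)$. Adjust the plan with blocks $(2^j,1,K)$ for
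$1\leq2^j<L$. Its duration is at most $n/2$, so Lemma \ref{round} applies to
$Q_0$ with no marked entries. The leftovers form $L$ times a state of time at
most $8K$. Proposition \ref{basic}(a) now gives a scheme with at most
$(K+1)\log_2n+8K$ steps.
\end{proof}

\begin{definition}\label{clock}
Let $c_b>Kr_b$. A \emph{clock} for block $b$ is an entry $e$ of $Q$ with an
expression
\[
e=w_b+\sum_{b'<b}z_{b'}w_{b'},\qquad
z_{b'}\in\{0,1,\dots,c_{b'}-Kr_{b'}\}.
\]
\end{definition}

Suppose that in Lemma \ref{round} we mark $c_b$ copies of such a clock, all
in one column, and then run the blocks in order. When block $b$ begins, these
entries have fallen to $w_b$, and each equals $1$ in $F_b$. By Proposition
\ref{basic}(a) we can make every step of the block close one of them. Thus
\emph{all steps of the block are greedy}.

\subsection{The Euclidean opening}

The initial state has no small entries to serve as clocks. We create some in
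a bounded number of steps, designed for a limiting value of $\kk/n$. Let
$x=(x_1,\dots,x_m)$ have sum $1$, with $0<x_1\leq\dots\leq x_m$. We call $x$
\emph{rational} if all its coordinates are, and \emph{irrational} otherwise.
For a vector $\ell$ and a set $S$ of indices, $\ell(S)$ denotes
$\sum_{t\in S}\ell_t$.

\begin{definition}
The \emph{opening} for $x$ is the following list of step lengths $\ell_t$. It
begins with $\ell_1=\gamma_1=x_1$. For $j=1,\dots,m-1$, \emph{round $j$}
starts with the pair $(x_{j+1}-x_j,\gamma_j)$. While both members are positive,
we copy the smaller (either, in a tie) to the list and subtract it from the
other. When one member is zero the round ends, and the other is
$\gamma_{j+1}$.

Round $j$ first lists zero or more copies of $\gamma_j$, and then possibly a
smaller remainder, which together add up to $x_{j+1}-x_j$. These steps, along
with the first step, are the \emph{main} steps. All others are \emph{extra}.

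If $x$ is rational then every round ends. If $x$ is irrational then some round
does not. In that case we fix $\delta>0$ and terminate the opening within
that round, after its main steps, as soon as both members are less than
$\delta$.
\end{definition}

Note that $\gamma_j$ is the greatest common measure of $x_1,\dots,x_j$, and
that all steps have length at most $x_1$. By induction each member of each
pair comes with an expression $x_i-\ell(S)$, where $S$ is a set of steps
already listed. Let the final pair be $\alpha>\beta\geq0$, in round $j$. Each
step reduces the sum of the current pair by its own length, so
\begin{equation}\label{totals}
\ell(\text{main steps})=x_{j+1},\qquad
\ell(\text{extra steps})=x_1-\alpha-\beta.
\end{equation}

An \emph{itinerary} is a map $\omega$ from steps to types whose
\emph{residuals} $R_i=x_i-\ell(\omega^{-1}(i))$ are all non-negative. A
probability distribution on itineraries is \emph{balanced} if it sends each
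step to type $i$ with probability $x_i$. A \emph{switch} for step $t$ and type
$i<m$ is a pair of itineraries that differ only at $t$, where they take the
values $i$ and $m$.

\begin{lemma}\label{dist}
(a) If $0\leq x_i-\ell(S)\leq\alpha+\beta$, then $S=\omega^{-1}(i)$ for some
itinerary $\omega$.

(b) There is a switch for every step and every type $i<m$.

(c) There is a balanced distribution $\mu$ in which every itinerary has
positive probability.

(d) For irrational $x$ we may also arrange that, for each $i<m$, the event
$R_i,R_m\geq2\varepsilon$ has probability at least $2\varepsilon$. Here
$\varepsilon>0$ depends on $x$ but not on $\delta$.
\end{lemma}

\begin{proof}
By (\ref{totals}), the steps outside the set $S$ of part (a) have total length
at most $x_m+x_1-x_i$. Send them all to type $m$ if $i<m$, and to type $1$ if
$i=m$. This proves (a).

For the other parts, replace the extra steps (even if there are none) by a
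single step $E$ of length $x_1$. We construct a balanced distribution $\mu_0$
for this list which gives positive probability to every itinerary with
$\omega(1)\neq\omega(E)$.

\emph{The steps $1$ and $E$.} Give a small weight to each ordered pair of
distinct types. Lay out the remaining marginal probabilities as arcs of a
circle, and distribute the remaining weight according to the types of a
uniformly random point and its antipode. As $x_i<\frac12$ for $i<m$, the two
steps can then go to the same type only if that type is $m$ and
$x_m\geq\frac12$. In that case the probability $p$ that they do so can be made
as close as we wish to $2x_m-1$.

\emph{The other main steps.} We assign these in order by the
\emph{proportional rule}: choose a type with probability proportional to its
current residual. If the earlier steps are balanced, the mean of $R_i$ is
$x_i$ times the total residual, so the new step is balanced too. The rule is
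valid provided that every positive residual is at least the length of the
step, and then every admissible choice has positive probability.

Consider a main step of round $j$. For $i\leq j$, the residual $R_i$ is a
multiple of $\gamma_j$, and the step has length at most $\gamma_j$. For $i>j$,
unless $1$ and $E$ both went to $i$, the residual $R_i$ is at least $x_{j+1}$
minus the total of the earlier main steps, which is enough. If both went to
$m$, then $x_m\geq\frac12$, so $x_m-x_1\geq x_{m-1}$, and the same estimate
holds for $j<m-1$. Only round $m-1$ with $x_m\geq\frac12$ remains.

\emph{The exceptional round.} Put $\gamma=\gamma_{m-1}$ and write
$x_m-x_{m-1}=A+r$, where $A$ is a multiple of $\gamma$ and $0\leq r<\gamma$.
Then $A>x_m-x_{m-1}-x_1\geq2x_m-1$, so we may suppose that $p<A$. Let $R$ be
the random residual vector before this round, when the steps assigned have
total length $x_{m-1}+x_1$. Let $R'$ be obtained by subtracting $r$ from $R_m$.
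Its coordinates are non-negative multiples of $\gamma$. We wish to spread a
load $A$ among the types, within the capacities $R'$, with mean load vector
$Ax$.

By the supply--demand form of the max-flow min-cut theorem \cite{G}, a
non-negative vector $y$ with sum $A$ is attainable as the mean load if and
only if $y(I)\leq\mathbb E\min(A,R'(I))$ for every set $I$ of types. We check
this for $y=Ax$, with strict inequality when $I$ is proper and non-empty.
\begin{itemize}
\item If $I$ contains $m$ and another type, then
$R'(I)\geq x_m+x_1-r-(x_{m-1}+x_1)=A$.
\item If $I=\{m\}$, then $R'(I)\geq A$ outside an event of probability $p$, on
which $R'(I)\geq A-x_1$. The expectation is at least $A-px_1>Ax_m$.
\item If $m\notin I$, let $T_0=1-x_{m-1}-x_1>A$ be the total residual. Then
$\min(A,R(I))\geq AR(I)/T_0$, and the right side has mean $Ax(I)$. The
inequality is strict when $0<R(I)<T_0$. This has positive probability: take
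$i\in I$, send the earlier main steps to $m$, and send $E$ outside $\{i,m\}$.
\end{itemize}
Any admissible load is an average of admissible loads made of multiples of
$\gamma$. Because the inequalities are strict, we can first give a small
positive probability to every load of this kind and still attain the mean $Ax$.
We realise the chosen load by assigning the $A/\gamma$ steps of length
$\gamma$ in uniformly random order. If $r>0$, the proportional rule is valid
for the final step of length $r$. This completes $\mu_0$, which does not
depend on $\delta$. It gives a balanced distribution for the opening itself
when all extra steps follow $E$.

\emph{Conclusion.} Let $i<m$ and $i'\notin\{i,m\}$. For a main step $t$, send
$E$ to $i'$, the other main steps to $m$, and $t$ to either $i$ or $m$. This is
a switch, and both its itineraries have positive probability under $\mu_0$.
For an extra step $t$, send step $1$ to $i'$, the other main steps to $m$, and
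$E$ to either $i$ or $m$. Both have positive probability, and in each the
single step $t$ may be moved to the other of the two types. This proves (b).

It also shows that the marginal of any one step can be changed by a small
transfer in either direction between $i$ and $m$, leaving the other marginals
alone. Hence the balanced marginals lie in the interior of the convex set of
attainable marginals. A small multiple of the uniform distribution on all
itineraries can therefore be completed to a balanced distribution $\mu_1$.
Then $\mu=(\mu_0+\mu_1)/2$ satisfies (c).

For irrational $x$, the last main step $t$ is a remainder with
$0<\ell_t<x_1$. The itinerary above that sends $t$ to $i$ has
$R_m\geq\ell_t$ and $R_i\geq x_1-\ell_t$. Neither these bounds nor its
probability under $\mu_0$ depend on $\delta$, which proves (d).
\end{proof}

\begin{lemma}\label{open}
Fix an opening for $x$, and let $\kk$ run through coprime lists with
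$n\to\infty$ and $\kk/n\to x$. For large $n$, the objects can be given
itineraries so that each $\omega$ is held by $(\mu(\omega)+o(1))n$ objects and
each step is an assignment. When these assignments are run greedily, their
lengths are $d_t=\ell_tn+o(n)$. The entries of the resulting state $Q$ have
greatest common divisor $1$.
\end{lemma}

\begin{proof}
Round the numbers $\mu(\omega)n$ to integers with sum $n$. Each step then sends
$k_i+o(n)$ objects to type $i$, and we correct the errors by moving $o(n)$
objects across switches.

Suppose that the lengths before step $t$ are as claimed. Since residuals are
non-negative, all entries used by step $t$ are at least $\ell_tn+o(n)$. Also
$\ell_t=x_i-\ell(S)$ for some $i$ and some set $S$ of earlier steps. By Lemma
\ref{dist}(a), some objects have $\omega^{-1}(i)=S\cup\{t\}$, and the entry
that they use is $\ell_tn+o(n)$. This gives $d_t$.

Finally, the two itineraries of a switch at $t$ give entries of $Q$ that
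differ by $d_t$. A common divisor of the entries therefore divides every
$d_t$, and so every $k_i$.
\end{proof}

An object with itinerary $\omega$ has the entry $R_i(\omega)n+o(n)$ in column
$i$ of $Q$. We call $R_i(\omega)$ the \emph{limit} of that entry. Objects with
the same itinerary have the same row, so \emph{there are always enough copies
of the entries to mark $o(n)$ clocks in distinct rows}. For a member
$y=x_i-\ell(S)$ of one of the pairs, put $\widehat y=k_i-d(S)$. By Lemma
\ref{dist}(a), $\widehat y$ is an entry of $Q$ whenever $y$ is zero or belongs
to the final pair.

\subsection{Clocks of decreasing size}

We pass from one small clock down to a clock of size $1$ by the Euclidean
algorithm. A large quotient need not be expensive. Given clocks $a$ and $b$
with $a>sb$, we can take $s$ steps of length $b$ and then a step of length
$a-sb$. The last step, applied to another copy of $a$, leaves a clock $sb$.

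\begin{lemma}\label{descent}
Let $s\geq2$ and $v\geq1$ be integers. Let $\mathcal E$ be a set of integers
in $[0,v]$ that contains $v$ and has greatest common divisor $1$. There are
integers $v=v_0>v_1>\dots>v_I=1$, with $v_{i+2}\leq v_i/2$, and a list of
lengths and allowances $(w_b,r_b)$, such that:
\begin{itemize}
\item[(a)] each $w_b$ equals $e-\sum_{b'<b}a_{b'}w_{b'}$ for some
$e\in\mathcal E$ and digits $0\leq a_{b'}\leq r_{b'}$;
\item[(b)] every integer in $[0,v)$ is representable;
\item[(c)] $\sum r_b\leq1+2\log_2v+(s+1)\log_sv$, and
\begin{equation}\label{W}
W:=\sum_br_bw_b\leq\sum_{i<I}v_i\Big(1+\log_s\frac{v_i}{v_{i+1}}\Big)
\leq v(4+\log_sv).
\end{equation}
\end{itemize}
We may take $v_1$ to be any element of $\mathcal E$ with $0<v_1<v$. The
sequence then follows the Euclidean algorithm on $(v_0,v_1)$ for as long as
its remainders are positive.
\end{lemma}

\begin{proof}
Suppose $v_i>1$. If $i\geq1$ and $v_i$ does not divide $v_{i-1}$, put
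$v_{i+1}=v_{i-1}\bmod v_i$. Otherwise $v_i$ divides all its predecessors, by
induction, and we put $v_{i+1}=e\bmod v_i$ for some $e\in\mathcal E$ that is
not divisible by $v_i$. In either case the sequence at least halves in every
two terms. Thus $I\leq1+2\log_2v$ and $\sum v_i\leq4v$.

Call a number \emph{available} if it has an expression as in (a) in terms of
the pairs listed so far. Suppose that $a=v_i$ and $b=v_{i+1}$ are available,
and let $h\geq0$ be greatest with $s^hb<a$. At stage $i$ we list
\[
(b,s),\ (a-sb,1),\ (sb,s),\ (a-s^2b,1),\ \dots,\ (a-s^hb,1),\
\big(s^hb,\lfloor a/(s^hb)\rfloor\big),
\]
where only the last pair occurs if $h=0$. Each length after the first is $a$
minus the product of the preceding pair, and so is available when listed.

The pairs of stage $i$ represent every multiple of $b$ up to $a$, by expansion
in base $s$. Hence $a\bmod b$ becomes available. Moreover, stages $0,\dots,i$
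reduce any integer $e\in[0,v]$ modulo $v_1,\dots,v_{i+1}$ in turn. If $v_{i+1}$
divides its predecessors, the outcome is $e\bmod v_{i+1}$. So the next term of
the sequence is always available, and (b) follows from $v_I=1$.

By convexity, $y\leq1+(s-1)\log_sy$ for $1\leq y\leq s$. Applying this to
$y=a/(s^hb)$, we see that stage $i$ contributes at most
$1+(s+1)\log_s(a/b)$ to $\sum r_b$. It contributes at most $(h+1)a$ to $W$.
Summing over the stages gives (c).
\end{proof}

\begin{definition}\label{standard}
Let $Q$ be a state of time $T\leq n$ whose entries have greatest common
divisor $1$. Suppose that $Q/T$ is $\varepsilon$-flexible, where
$0<\varepsilon<\frac12$, and let $K$ be as in Lemma \ref{round}. Let $v>0$ be
an entry of $Q$, and take integers $J\geq0$, $\sigma\geq1$, $H\geq1$, $s\geq2$.
Put $w_j=\sigma^jv$ for $0\leq j\leq J$ and $L=w_J$, and suppose that
$L\leq(1-\varepsilon)T$. The \emph{standard plan} is obtained by adjusting the
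following sequence:
\begin{itemize}
\item the blocks $(w_j,\sigma,(H+K)\sigma)$ for $0\leq j<J$;
\item block $J$, which is $(L,1,\lfloor(1-\varepsilon)T/L\rfloor+K)$;
\item the blocks $(w_b,r_b,(K+1)r_b)$ given by Lemma \ref{descent}, where
$\mathcal E$ consists of $v$ and the residues modulo $v$ of those entries of
$Q$ that are at most $(1-\varepsilon)T$.
\end{itemize}
\end{definition}

The set $\mathcal E$ does have greatest common divisor $1$. Indeed, a common
divisor divides all entries up to $(1-\varepsilon)T$. By flexibility some row
has only such entries, so it divides $T$. No row has two larger entries, so it
divides every entry.

\begin{lemma}\label{plan}
The standard plan satisfies (i) of Lemma \ref{round}, and every block after
block $J$ has a clock. It satisfies (ii) provided that
\begin{equation}\label{slack}
(H+K+1)(J+1)L+(K+2)W\leq\varepsilon^2T/2.
\end{equation}
In that case the plan, together with any greedy completion of its leftovers,
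has
\begin{equation}\label{count}
O(J\sigma+n/L+\ln n+s\log_sn)
\end{equation}
steps, with a constant depending only on $H$ and $K$.
\end{lemma}

\begin{proof}
The blocks before block $J$ represent all multiples of $v$ below $L$, so (i)
follows from Lemma \ref{descent}(b). Blocks $0,\dots,J$ reduce any entry up to
$(1-\varepsilon)T$ to its residue modulo $v$, within the limits of Definition
\ref{clock}. So Lemma \ref{descent}(a) provides the clocks. Condition
(\ref{slack}) gives $\tau\leq(1-\varepsilon+\varepsilon^2/2)T$. Hence
$(1+\varepsilon)\tau\leq(1-\varepsilon^2/4)T$, and (ii) holds with $M=Q/T$.
By Proposition \ref{basic}(b), block $J$ and the completion have at most $T/L$
steps between them. The bound (\ref{count}) now follows from Lemma
\ref{descent}(c).
\end{proof}

\section{Greedy schemes and their halt numbers}

\subsection{Irrational proportions}

\begin{theorem}\label{irr}
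Let $\kk/n\to x$ along a sequence of lists, where $x$ is irrational and has
positive coordinates. Then $g(\kk)=O(n^\eta)$ along this sequence, for every
$\eta>0$.
\end{theorem}

\begin{proof}
By Proposition \ref{basic}(c) we may take the lists to be coprime. Since $x$ is
irrational, we still have $n\to\infty$. We may also take $\eta<1$. Choose
$\varepsilon<\frac12$ as in Lemma \ref{dist}(d), and then $K$, both
independent of $\delta$. Run the opening to reach a state $Q$ of time $T$. For
large $n$ we have $T\geq\varepsilon n$, and $Q/T$ is $\varepsilon$-flexible.

Use the standard plan with $J=0$, $H=\sigma=1$, $s=\lceil n^\eta\rceil$ and
$L=v=\widehat\alpha$. Here $v=\alpha n+o(n)\leq\delta n$, so
$W\leq(4+1/\eta)\delta n$ by (\ref{W}). Thus (\ref{slack}) holds if $\delta$
was chosen small enough. As $n/L=O(1)$, the bound (\ref{count}) is
$O(n^\eta)=o(n)$. The entry $v$ is itself a clock for block $0$. We may
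therefore mark clocks for all the blocks and apply Lemma \ref{round}, which
makes all their steps greedy. The opening adds only a bounded number of steps.
\end{proof}

\subsection{Rational proportions and the worst case}

Near a rational point, the small entries left by the opening may be far too
small. We enlarge them by means of long steps, of which only a few can be
afforded. This is the mechanism seen in Theorem \ref{lower}.

\begin{proposition}\label{rat}
Let $\kk$ run through coprime lists with $n\to\infty$ and $\kk/n\to x$, where
$x$ is rational and has positive coordinates. Then $g(\kk)=O(n^{1/(m-1)})$
along this sequence.
\end{proposition}

\begin{proof}
Constants in this proof may depend on $x$. Let $q$ be the least common
denominator of the $x_i$, so that $\alpha=\gamma_m=1/q$ and $\beta=0$. Run the
opening to reach the state $Q$, all of whose limits are multiples of $1/q$. Let
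$u=\widehat\alpha$, an entry with limit $1/q$. Let $v=o(n)$ be the largest entry
with limit $0$.

\emph{Stage 1: the entry $v$ controls all errors.} If step $t$ copies the member
$y$ of a pair, then by Lemma \ref{dist}(a), $\widehat y-d_t$ is an entry with
limit $0$. So $d_t=\widehat y+O(v)$. We claim that $\widehat y=qyu+O(v)$ for
every member $y$ of every pair. This holds for $\alpha$, and for the zero member
at the end of each round. Working backwards through the opening, it is preserved
whenever a subtraction is undone, and the claim follows.

Hence $d_t=q\ell_tu+O(v)$ for all $t$. The expressions for $\gamma_1$ and for
the members $x_{j+1}-x_j$ now give $k_i=qx_iu+O(v)$. So there is a constant $C$
such that
\begin{equation}\label{err}
\text{every entry of $Q$ with limit $a/q$ is within $Cv$ of $au$.}
\end{equation}
If $v$ were $0$, then $u$ would divide every $k_i$. As $u\to\infty$ and the
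lists are coprime, $v\geq1$ for large $n$.

Put $s=\lceil n^{1/(m-1)}\rceil$. We treat separately the lists with $v\leq s$,
for which we set $J=m-2$, and those with $v>s$, for which we set $J=m-3$. In
both cases $s^Jv\geq n/s$. Let $\sigma\leq s$ be the least positive integer
with $\sigma^Jv\geq n/s$, and put $w_j=\sigma^jv$ and $L=w_J$. Then
\[
n/s\leq L\leq\max(v,2^Jn/s)=o(n).
\]

\emph{Stage 2: reserving $J$ long steps.} Extend the opening by $J$ new steps
of length $1/q$. By (\ref{totals}), every itinerary has total residual
$x_2+\dots+x_{m-1}+1/q\geq(m-1)/q$. The proportional rule therefore extends
$\mu$ to a balanced distribution giving positive probability to every extended
itinerary.

Given $i<m$, send step $1$ outside $\{i,m\}$, the other main steps to $m$, and
the extra steps to $i$. Then $R_i,R_m\geq1/q$, and
\begin{equation}\label{spare}
\text{any $m-3$ or fewer new steps can be placed keeping $R_i,R_m\geq1/q$.}
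\end{equation}
In particular the new steps have switches. As in Lemma \ref{open}, we may now
extend the itineraries of the objects so that the new steps are assignments
$P'_1,\dots,P'_J$, and each extended itinerary is held by at least a fixed
positive proportion of the objects.

Let $H\geq2C$ be an integer constant, to be fixed shortly. Give $P_j'$ the length
$u-Hw_j$, which is positive for large $n$, and put
\[
Q^*=Q-\sum_{j=1}^J(u-Hw_j)P'_j.
\]
An entry with limit $a/q$ is used by at most $a$ new steps. So by (\ref{err}),
\begin{equation}\label{room}
\text{every entry used by $P_j'$ is at least $Hw_j-Cv\geq Hw_j/2$ in $Q^*$.}
\end{equation}
Thus $Q^*$ is a state, of time $T^*\geq n/q-o(n)$. By the switches, a common
divisor of its entries divides the new lengths, and hence all entries of $Q$.
So the entries of $Q^*$ have greatest common divisor $1$.

If $v>s$, put $M=Q^*/T^*$. If $v\leq s$, put
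\[
M=(1-\theta)Q^*/T^*+\theta P_J',\qquad\theta=\frac1{16m}.
\]
For large $n$, in both cases, $M$ is $\varepsilon$-flexible for some
$\varepsilon<\frac12$ that does not depend on $H$. In the first case this is
immediate from (\ref{spare}). In the second, use (\ref{spare}) for the first
$J-1$ new steps, and send the last to $m$. We now take $K$ from Lemma
\ref{round} and fix $H>\max(2C,K)$.

\emph{Stage 3: clocks.} We shall apply Lemma \ref{round} to $Q^*$, with a plan
that contains the adjusted blocks $(w_j,\sigma,(H+K)\sigma)$ for $0\leq j<J$.
These will be followed by a block $J$ of steps of length $L$. Starting from
$Q$, the order of execution will be
\[
\text{block }0,\ P_1',\ \text{block }1,\ P_2',\ \dots,\ P_J',\
\text{block }J,\ \text{everything else}.
\]
The entry $v$ is used by no $P_j'$, so it is a clock for block $0$. For
$1\leq j\leq J$, a fixed positive proportion of the objects have the entry $u$
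of $Q$, in a common column, and use it in $P'_j$. As its limit is $1/q$, no
other new step uses it, and its value in $Q^*$ is $Hw_j$. We mark one such entry
as
\[
Hw_j=H\sigma\cdot w_{j-1}.
\]
When $P_j'$ begins, this entry stands at $u-Hw_j$, so the long step closes it
and is greedy. For each step of block $j$ we mark another such entry as
\begin{equation}\label{mark}
Hw_j=w_j+(H-1)\sigma\cdot w_{j-1}.
\end{equation}
These stand at $w_j$ when block $j$ begins, so that block is greedy too.

\emph{Stage 4: the case $v>s$.} Use the standard plan for $Q^*$. By (\ref{W}),
$W\leq(m+3)v=o(n)$, and so (\ref{slack}) holds for large $n$. Stage 3 deals with
blocks $0,\dots,J$. The later blocks follow all the long steps, so the clocks
of Lemma \ref{plan} are valid for them. By (\ref{count}) the number of steps is
$O(s)$, and hence the number of marked entries is $O(s)=o(n)$. Lemma
\ref{round} gives the required greedy scheme.

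\emph{Stage 5: the case $v\leq s$.} Here the plan consists of blocks
$0,\dots,J-1$ and a further block $(1,v,(H+K)v)$. Every integer in $[0,L)$ is
representable, so (i) holds after adjustment, and
\[
\tau\leq(H+K+1)(v+w_1+\dots+w_J)\leq2mHL=o(n).
\]
For large $n$ we have $2\tau/T^*\leq\frac12$. Also $2\tau\theta\leq HL/4$, so
$2\tau\theta P_J'\leq Q^*/2$ by (\ref{room}). Thus $2\tau M\leq Q^*$, which
gives (ii).

The leftovers will be $L$ times a state of time $(T^*-\tau)/L\leq s$, and we
take this as block $J$. For $j=J$, the marks (\ref{mark}) are of the second kind
allowed in (iii). There are $O(s)$ marks in all, so Lemma \ref{round} applies,
and by Stage 3 all steps up to the end of block $J$ are greedy. They number
$O(s)$. What then remains is the state belonging to the further block, which has
time $O(v)=O(s)$. Any greedy completion of it takes $O(s)$ steps, by Proposition
\ref{basic}(b).
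\end{proof}

\begin{theorem}\label{upper}
For $m\geq3$ and $\lambda>0$ there is a constant $C(m,\lambda)$ such that
\[
g(\kk)\leq C(m,\lambda)\,n^{1/(m-1)}
\]
whenever all $k_i\geq\lambda n$. For each $\lambda<1/m$ this order is best
possible.
\end{theorem}

\begin{proof}
If there is no such constant, then $g(\kk)/n^{1/(m-1)}\to\infty$ along some
sequence of lists with all $k_i\geq\lambda n$. By Proposition \ref{basic}(c)
this remains true when each list is divided by its greatest common divisor.
Since $g(\kk)<n$, we then have $n\to\infty$. Along a subsequence, $\kk/n$
converges to a vector with positive coordinates. This contradicts Theorem
\ref{irr} or Proposition \ref{rat}. The last assertion follows from Theorem
\ref{lower}.
\end{proof}

\subsection{Halting number of generic examples}

\begin{theorem}\label{generic}
For $m\geq3$ and $\eta>0$ there is a constant $C=C(m,\eta)$ with the following
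property. For all large $n$, at least a proportion $1-\eta$ of the ordered lists
of $m$ positive integers with sum $n$ satisfy
\[
C^{-1}\ln n\leq g(\kk)\leq C\ln n.
\]
\end{theorem}

\begin{proof}
There are $\binom{n-1}{m-1}$ lists. At most
$\sum_{e>\sqrt n}(n/e)^{m-1}=o(n^{m-1})$ of them have a common divisor above
$\sqrt n$, so the lower bound follows from Theorem \ref{lame}.

For $0<\kappa<1$, call $\kk$ \emph{$\kappa$-generic} if
\[
|a\cdot\kk|\geq\kappa n\|a\|^{-m-1}
\]
for every non-zero integer vector $a$ with $\|a\|=\max|a_i|\leq(\ln n)^2$. This
inequality always holds if the coordinates of $a$ are all equal. If
$a_i\neq a_j$, fix the other $m-2$ terms of the list. The inequality then fails
for at most $2\kappa n\|a\|^{-m-1}+1$ values of $k_i$. Since
$\sum\|a\|^{-m-1}$ converges, the proportion of lists that are not
$\kappa$-generic is $O(\kappa)+o(1)$. It is thus enough to show that
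$g(\kk)=O(\ln n)$ for $\kappa$-generic lists, with $\kappa$ fixed.

Suppose not. Division by a common divisor preserves genericity. As in Theorem
\ref{upper}, we obtain coprime $\kappa$-generic lists with $n\to\infty$,
$g(\kk)/\ln n\to\infty$ and $\kk/n\to x$. In the limit,
$|a\cdot x|\geq\kappa\|a\|^{-m-1}$ for every integer vector $a\neq0$. So the
$x_i$ are positive and linearly independent over the rationals, and the opening
terminates within round 1.

We repeat the proof of Theorem \ref{irr}, now with $s=2$,
$v_0=\widehat\alpha$ and $v_1=\widehat\beta$. The bound (\ref{count}) becomes
$O(\ln n)$, which is the required contradiction. It remains only to secure
(\ref{slack}), by showing that $W/n$ is small when $\delta$ is small.

Undoing the subtractions of round 1 gives $(x_1,x_2)=(\alpha,\beta)U$, where $U$
is a non-negative integer matrix of determinant $\pm1$. By (\ref{forms}), $v_0$
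and $v_1$ are the values at $\kk$ of integer linear forms with bounded
coefficients. Along a subsequence these forms are fixed, and their values at $x$
are $\alpha$ and $\beta$. An integer relation among the $x_i$ holds identically,
so $(k_1,k_2)=(v_0,v_1)U$.

The same is then true, with another such matrix $U_i$, for each later pair
$(v_i,v_{i+1})$ of the Euclidean algorithm. The first row of $U_i$ has entries at
most $n/v_i$. Inverting $U_i$ gives $v_{i+1}=|a\cdot\kk|$ for an integer vector
with $0<\|a\|\leq n/v_i$. Therefore
\[
v_{i+1}\geq\kappa n(v_i/n)^{m+1}>0\qquad\text{whenever }v_i\geq n/(\ln n)^2.
\]
In particular the sequence of Lemma \ref{descent} follows the Euclidean
algorithm throughout this range. We split the sum in (\ref{W}) at
$n/(\ln n)^2$ and use $v_i\leq2^{-\lfloor i/2\rfloor}\delta n$ to get
\begin{align*}
W&\leq\sum_{v_i\geq n/(\ln n)^2}v_i\Big(1+\log_2\frac1\kappa
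+m\log_2\frac n{v_i}\Big)+\frac{4n(1+\log_2n)}{(\ln n)^2}\\
&=O\big(\delta\ln(1/\delta)\big)\,n+o(n).
\end{align*}
The implied constant depends only on $m$ and $\kappa$. Since $\varepsilon$ and
$K$ do not depend on $\delta$, condition (\ref{slack}) holds for small $\delta$
and large $n$.
\end{proof}

\subsection{Comparison with the Euclidean scheme}

For two types of comparable size the worst case has order $n$, in agreement with
the exponent $1/(m-1)$. A third type lowers this to $\sqrt n$, a fourth to
$n^{1/3}$, and so on. The generic behaviour also improves. For a typical coprime
pair with sum $n$, the sum of the partial quotients is asymptotic to
$(12/\pi^2)\ln n\ln\ln n$; see \cite{ABH} and the work of Rukavishnikova
discussed there. By Theorem \ref{generic} the factor $\ln\ln n$ disappears as
soon as $m\geq3$.

These gains depend on making good choices. In the proof of Theorem \ref{irr} the
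length $1$ is available at the end of the plan. For a small enough constant
$\zeta>0$ we may append a block $(1,1,\lfloor\zeta n\rfloor)$, with its clocks,
and conditions (i)--(iii) still hold after adjustment. So coprime lists whose
proportions tend to a positive irrational vector have greedy schemes with
$n^{o(1)}$ halts, and also greedy schemes with a linear number of halts.

Some restriction on the type sizes is needed in Theorem \ref{upper}. No step is
longer than the least quota $k_1$, so every uniform scheme has at least $n/k_1$
steps. Our compactness argument gives no explicit value for $C(m,\lambda)$, and
we leave open whether $g(\kk)=O(n/k_1+n^{1/(m-1)})$ holds for all lists, with a
constant depending only on $m$.

\end{document}
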